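# Identifiability of Conditional Causal Effects from Non-Ancestral Background Knowledge Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the Markov equivalence class of a causal DAG is known, one can decide in polynomial time whether pairwise background knowledge identifies a total causal effect. Learning that class relies on faithfulness. We ask what the knowledge identifies without it, and prove that no algorithm can answer. The input is only a list of statements "A is not a cause of B", and no variable is hidden. The target is the effect of a binary treatment on a binary outcome, conditional on one binary covariate that the treatment cannot affect. State spaces are finite but of unbounded size, and positivity is required only of the treatment. In this setting identifiability is $\Pi^0_1$-complete, so it has no sound and complete effective calculus. For strictly positive, faithful distributions, the obstruction becomes statistical. We construct knowledge sets that identify the effect in every Markov equivalence class, yet for which it is undecidable whether, with overlap bounded below, the effect has a uniformly consistent estimator on each finite state space. In contrast, identifiability of the whole interventional distribution of one treatment has a polynomial-time criterion.

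## 1 Introduction

An investigator who cannot draw a causal graph can often say which variables do not cause which. Such statements interact. Suppose that $Y$ causes neither $X$ nor $W$, and that $W$ does not cause $Y$. If $W$ causes $X$, then $X$ cannot cause $Y$, and the two are independent. Otherwise $X$ has no cause. In both cases $P(y\mid do(x))=P(y\mid x)$, although the order of $X$ and $W$ is unknown. One would like a procedure that finds all conclusions of this kind.

Existing procedures start from a graph. Identification in a single graph has complete algorithms (Shpitser and Pearl, 2006; Huang and Valtorta, 2006). Meek (1995a) and Perković (2020) treat a Markov equivalence class with known edge directions. Fang, Zhao, Liu and He (2022) add ancestral and non-ancestral statements, and show that identifiability of total effects is determined by one graph computable in polynomial time. With latent variables, complete orientation under background knowledge is NP-hard (arXiv:2612.24476), but remains a finite problem.

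The equivalence class, however, is obtained by assuming faithfulness, and even then the resulting estimators need not be uniformly consistent (Robins et al., 2003; see also Zhao, 2026). A known causal order removes both difficulties. It is natural to ask which partial knowledge does the same. This is a case of identification from a collection of graphs (Yvernes et al., 2025).

The closest earlier results concern conditional independence. Its implication problem is undecidable (Li, 2022; Kühne and Yashfe, 2022), even when the premises are two Bayesian networks (Li, 2024). These results do not apply directly here. Non-ancestral statements cannot single out two prescribed DAGs, and they cannot allow a directed path while forbidding its shortcut. A reduction must also control every DAG that mixes edges of the intended graphs.

In this paper, we first prove that identifiability from non-ancestral knowledge is undecidable (Section 2). We then describe the reduction, which starts directly from Turing machines (Section 3). Finally, we show that the existence of uniformly consistent estimators is undecidable even under faithfulness and strict positivity (Section 4). Proofs are in the appendix. The next three subsections fix notation.

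### 1.1 Causal Graphical Models

All variables are observed and have finitely many states. A *model* $(\mathcal G,P)$ is a DAG on a vertex set $\mathbf V$ together with a distribution that is Markov to it, that is, factorizes according to it. We write $pa(V,\mathcal G)$ for the parents of $V$, and call a vertex without parents a *source*. The distribution is *faithful* if all its conditional independences are d-separations in $\mathcal G$. A vertex set is *ancestral* if it contains the parents of its members.

### 1.2 Pairwise Causal Background Knowledge

We use the three kinds of statements of Fang et al. (2022). A *direct* statement says that $A$ is a parent of $B$, an *ancestral* statement that $A$ is an ancestor of $B$, and a *non-ancestral* statement that it is not. A knowledge set $\mathcal B$ is a finite set of such statements satisfied by at least one DAG. We call $A$ a *possible cause* of $B\ne A$ if it is an ancestor of $B$ in some DAG satisfying $\mathcal B$.

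### 1.3 Intervention Calculus

A model has *overlap* for a treatment $X$ if $P(x\mid w)>0$ for every state $x$ and every value $w$ of $pa(X,\mathcal G)$ with $P(w)>0$. The effect of $X$ on a set $\mathbf Y\not\ni X$ is then

$$P_{\mathcal G}(\mathbf y\mid do(x))=\sum_w P(\mathbf y\mid x,w)P(w).$$

If $Z$ is known not to be a descendant of $X$, its law is unchanged by the intervention. Identifying the effect on $(Y,Z)$ is then the same as identifying the conditional effect $P(y\mid do(x),z)$.

## 2 Identifiability without Faithfulness

**Definition 1 (Identifiability).** A knowledge set $\mathcal B$ *identifies* the effect of $X$ on $\mathbf Y$ if $P_{\mathcal G}(\mathbf y\mid do(x))=P_{\mathcal G'}(\mathbf y\mid do(x))$ whenever $(\mathcal G,P)$ and $(\mathcal G',P)$ are models with overlap, on any finite state spaces, and both DAGs satisfy $\mathcal B$.

The two DAGs need not be Markov equivalent. If every other variable is an outcome, the usual adjustment for pre-treatment variables gives a complete answer.

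**Proposition 1.** *A knowledge set identifies the effect of $X$ on $\mathbf V\setminus\{X\}$ if and only if there is no $V$ such that each of $X,V$ is a possible cause of the other. This can be checked in polynomial time.*

The example in the introduction shows that a margin can be identified when the whole distribution is not. Our main result is that margins on two variables admit no decision procedure.

**Theorem 1.** *Consider the following problem. Given vertices $X,Y,Z$ and a set $\mathcal B$ of non-ancestral statements, including that $X$ is not a cause of $Z$, decide whether $\mathcal B$ identifies $P(y\mid do(x),z)$ in the sense of Definition 1. This problem is $\Pi^0_1$-complete, that is, many-one equivalent to non-halting. The same holds when $X,Y,Z$ are required to be binary.*

**Corollary 1.** *In the setting of Theorem 1:*

1. *No proof system with algorithmically checkable proofs derives exactly the true claims of identifiability.*
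2. *No computable function of $|\mathbf V|$ bounds the number of states needed to exhibit non-identifiability.*
3. *If the knowledge may also forbid edges into the outcome, then identifiability of the unconditional effect of a binary treatment on one binary outcome is undecidable.*

## 3 Encoding a Computation in Non-Ancestral Knowledge

Let $\mathcal T$ be a deterministic Turing machine started on a blank two-way infinite tape. Its head moves at every step, and it accepts, rejects or runs forever. We convert it into a system of two stacks, then into two directed graphs, and finally into a knowledge set. Each object is computable from $\mathcal T$ without running it.

### 3.1 A System of Two Stacks

The first lemma combines two standard devices, the history record of Bennett (1973) and the block rule of Margolus (1984).

**Lemma 1.** *One can compute a finite alphabet $\Delta\not\ni\#$, disjoint sets of accepting and rejecting letters, and maps $\phi_n:(\Delta\cup\{\#\})^2\to\Delta$ and $\psi_n:\Delta^2\to\Delta$ depending only on the parity of $n$, with the following properties. Define rows $w^n$ for $n\ge0$ by $w^n_0=w^n_{n+1}=\#$ and*

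$$w^{n+1}_k=\phi_n(w^n_{n+1-k},w^n_{n+2-k}),\qquad 1\le k\le n+1.$$

*Then $w^n_{n+1-k}=\psi_{n+1}(w^{n+1}_k,w^{n+1}_{k+1})$ for $1\le k\le n$. An accepting (rejecting) letter occurs in some row if and only if $\mathcal T$ accepts (rejects).*

Put $\psi_n(\#,\mu)=\#$. The *symbols* are a left bottom $t$, a right bottom $o$, and the tuples

$$(n,k,\lambda,\mu),\qquad n,k\in\mathbb Z_4,\quad \lambda,\mu\in\Delta\cup\{\#\},$$

subject to $k=1$ if $\lambda=\#$, and $k=n+1$ if $\mu=\#$. We call $n$ the *time* and $k$ the *height*; arithmetic on them is modulo 4. Bottoms have height 0. A tuple is a *left* symbol if $n$ is even and a *right* symbol otherwise. It is a *cap* if $\mu=\#$. It is *accepting* or *rejecting* if $\mu$ is, and in either case *halting*.

The *successors* of a bottom are the symbols on its side with $\lambda=\#$. The successors of $(n,k,\lambda,\mu)$ with $\mu\neq\#$ are the symbols $(n,k+1,\mu,\nu)$. Caps have none.

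Each symbol $r$ has a *release set* $D(r)$ of symbols on the opposite side:

- If $r$ is a bottom, $D(r)$ consists of all caps on the opposite side.
- If $r$ is halting, $D(r)=\varnothing$.
- If $r=(n,n+1,\lambda,\#)$, then $D(r)=\{(n+1,1,\#,\phi_n(\lambda,\#))\}$.
- For any other $r=(n,k,\lambda,\mu)$, the set $D(r)$ consists of all symbols $(n+1,n+2-k,\nu,\phi_n(\lambda,\mu))$ with $\nu\ne\#$, and all symbols $(n-1,n+1-k,\nu,\psi_n(\lambda,\mu))$.

Thus, for tuples $b,c$,

$$b\in D(c)\ \Longrightarrow\ \text{their times are } n,\,n+1 \text{ for some } n,\text{ and their heights sum to } n+2. \tag{1}$$

A *configuration* is a left stack and a right stack. Each begins with its bottom and continues by successors. If $r$ is on top of one stack, a *move* pushes a member of $D(r)$ onto the other stack, or pops one from it. Every move can be undone. Let $C_0=(t,o)$.

**Lemma 2.** *Every configuration has at most one move on each stack. If $\mathcal T$ halts, the configurations reachable from $C_0$ form a finite path, called the run. Its moves alternate between the stacks. It begins with two pushes, and each pop is followed by one or two consecutive pushes. It ends with the push of an accepting or rejecting symbol, according as $\mathcal T$ accepts or rejects.*

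**Definition 2 (Peaks, Valleys and Bridges).** The pair $\{t,o\}$ is both a peak and a valley. Any other pair $\{b,c\}$ is a *peak* if, for one of its two orderings, $c\in D(b)$ and either $b\in D(c)$ or $c$ is rejecting. Any other pair $\{a,r\}$ is a *valley* if each member has a successor in the release set of the other. A *bridge* over a valley $\{a,r\}$ is a peak $\{b,c\}$ in which $b$ is $a$ or a successor of $a$, and $c$ is $r$ or a successor of $r$.

A configuration is called a peak or a valley if its pair of top symbols is one.

**Lemma 3.**

1. *A valley has at most two bridges. They are disjoint, and each is reached from the valley by zero, one or two pushes.*
2. *If $\mathcal T$ halts, the valleys of the run are $C_0$ and the configurations that follow a pop. Each has as its bridges the peak at or just before it and the next peak of the run. The only exception is the last valley of an accepting run, which has just the first of these bridges.*

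### 3.2 Two-Way Distributions

Add two vertices $g,h$ to the symbols, and draw the following arcs:

- from each right symbol to its successors;
- to each left symbol from its successors;
- around the cycle $o\to t\to g\to h\to o$.

Give every vertex $v$ a twin $\bar v$, with the same side and height if it is a symbol. Replace each arc by the four arcs between the copies of its ends. Call these *track arcs*, and call the vertex set $I$. Put $Q=\{o,t,g,h\}$.

We define two directed graphs on $I$. Peaks and valleys refer to unbarred vertices only.

- $\Gamma$ has the track arcs, and an arc from the right to the left member of each peak.
- $\Gamma'$ has the track arcs and all arcs from right vertices to left vertices, *except* the arc joining the two members of each valley.

In particular, $o\to t$ lies in $\Gamma$ but not in $\Gamma'$. The union $\Gamma\cup\Gamma'$ has no loop or directed 2-cycle.

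Moreover, $\Gamma$ has no triangle, even ignoring directions. Arcs within one side change the parity of the height. By (1), two symbols that form peaks with the same tuple have equal heights or different times, so they are not adjacent. Finally, $\{t,o\}$ is the only peak containing a bottom, so no arc of the 4-cycle lies in a triangle. Twins are not adjacent and create no triangles.

**Definition 3 (Two-Way Distribution).** A distribution of variables $(S_i,U_i)_{i\in I}$ is *two-way* if it is Markov to both of these DAGs:

- the forward DAG, with edges $S_j\to U_i$ for $j=i$ or $j\to i$ in $\Gamma$;
- the backward DAG, with edges $U_j\to S_i$ for $j=i$ or $j\to i$ in $\Gamma'$.

Neither DAG has a directed path of two edges. This is what allows non-ancestral statements to describe them. Nevertheless, together they carry the computation.

**Theorem 2.**

1. *If $\mathcal T$ accepts, then $U_Q\perp S_{I\setminus Q}$ in every two-way distribution.*
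2. *If $\mathcal T$ rejects, there are finite $\mathbb F_2$-vector spaces $E_i$, with $E_i=\mathbb F_2$ for $i\in Q$, and an invertible linear map $L$ on $\bigoplus_iE_i$, with the following properties. The nonzero off-diagonal blocks of $L$ lie on arcs of $\Gamma$, those of $L^{-1}$ lie on arcs of $\Gamma'$, and $\sum_{i\in Q}(Ls)_i$ does not depend on $s_Q$.*

The idea of part 1 is that an arc missing from $\Gamma'$ forces a cancellation. Influence across one bridge of a valley must be cancelled across the other. Influence along $o\to t$ therefore propagates from peak to peak, and an accepting run ends at a valley where nothing can cancel it.

### 3.3 The Knowledge Set

The variables are $X,Y,Z,W,M$ and $S_i,U_i$ for $i\in I$. The set $\mathcal B_{\mathcal T}$ states that $A$ is not a cause of $B$, for all distinct $A,B$, unless the table lists $A$ for $B$.

| Variable | Permitted ancestors |
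|---|---|
| $X$ | $W$ |
| $W$ | $X,\ M$ |
| $M$ | $X,\ W$ |
| $U_i$ | $S_i$; the $S_j$ with $j\to i$ in $\Gamma$; also $W$ if $i=o$ |
| $S_i$ | $U_i$; the $U_j$ with $j\to i$ in $\Gamma'$; $X,\ M$ |
| $Z$ | $W,\ U_Q,\ S_{I\setminus Q}$ |
| $Y$ | $X,\ M,\ U_Q,\ S_{I\setminus Q}$ |

For binary $X,Y,Z$, write

$$\tau=P(Y=1\mid do(X=1),Z=0)-P(Y=1\mid do(X=0),Z=0).$$

**Theorem 3.**

1. *If $\mathcal T$ accepts, then $\mathcal B_{\mathcal T}$ identifies the effect of $X$ on $(Y,Z)$.*
2. *If $\mathcal T$ rejects, two models satisfying $\mathcal B_{\mathcal T}$ have the same distribution, with $\tau=0$ in one and $\tau=1/2$ in the other. In this distribution $X,Y,Z$ are fair bits, and the probability of $X=1$ given all other variables is $1/4$ or $3/4$.*

## 4 Estimation under Faithfulness

The distribution in Theorem 3(2) is unfaithful and has zeros. Excluding such distributions does not remove the difficulty, since they are limits of the remaining ones.

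Fix $\delta\in(0,1/4)$. Let $\Omega$ assign to each variable a finite state space with at least two elements, binary for $X,Y,Z$. Let $\mathcal M(\mathcal B,\Omega)$ consist of the models on $\Omega$ that satisfy $\mathcal B$, are strictly positive and faithful, and obey

$$\delta\le P(X=1\mid pa(X,\mathcal G))\le1-\delta,\qquad P(Z=0)\ge\delta. \tag{2}$$

An estimator $\hat\tau_m$ based on $m$ independent observations is *uniformly consistent* if, for every $\epsilon>0$, the supremum of $\Pr(|\hat\tau_m-\tau|>\epsilon)$ over this class tends to zero.

**Theorem 4.**

1. *For every $\mathcal T$, two models with overlap, the same distribution, and Markov equivalent DAGs satisfying $\mathcal B_{\mathcal T}$ give the same effect of $X$ on $(Y,Z)$. In particular, $P$ determines $\tau$ on $\mathcal M(\mathcal B_{\mathcal T},\Omega)$.*
2. *If $\mathcal T$ accepts, $\tau$ has a uniformly consistent estimator on $\mathcal M(\mathcal B_{\mathcal T},\Omega)$ for every $\Omega$.*
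3. *If $\mathcal T$ rejects, there is an $\Omega$ such that $\sup\Pr(|\hat\tau_m-\tau|>1/5)\ge1/2$ for every estimator and every $m$.*

*Consequently, it is undecidable whether a set $\mathcal B$ of non-ancestral statements admits a uniformly consistent estimator of $\tau$ on $\mathcal M(\mathcal B,\Omega)$ for every $\Omega$.*

By part 1, any analysis within a Markov equivalence class finds the effect identified for every $\mathcal T$. Whether some sample size guarantees a prescribed accuracy depends on the outcome of the computation.

## 5 Discussion

Pairwise knowledge has an efficient theory once a Markov equivalence class is supplied. Without that class, no decision procedure exists even for non-ancestral statements and a conditional average treatment effect. Complete algorithms must restrict the query, as Proposition 1 does, or restrict the knowledge or the models. For instance, identifiability is decidable on any prescribed finite state spaces, as the proof of Theorem 1 shows.

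Two questions remain open. The first is whether identifiability from non-ancestral statements is decidable when Definition 1 is restricted to strictly positive distributions. Theorem 4 covers uniform estimation for such distributions, but not exact identification. The second concerns the unconditional effect on a single outcome, for which our proof needs the forbidden edges of Corollary 1(3).

## Appendix A: Proofs

### A.1 Proof of Proposition 1

Let $\mathcal G_0$ have an edge for each direct or ancestral statement. Then $A$ is a possible cause of $B$ exactly when adding $A\to B$ to $\mathcal G_0$ gives a DAG that violates no non-ancestral statement. This is a reachability test.

Let $\mathbf N$ be the set of possible causes of $X$. Suppose that $X$ is a possible cause of none of them. In every DAG satisfying $\mathcal B$, the set $\mathbf N$ contains the parents of $X$ and no descendant. Hence $P(x\mid pa(X,\mathcal G))=P(x\mid\mathbf N)$ almost surely. The effect is then $P(\mathbf v,x)/P(x\mid\mathbf n)$, whatever the DAG.

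Conversely, suppose that each of $X,V$ is a possible cause of the other. Let them be correlated bits with a positive joint law, and let all other variables be independent. This distribution is Markov to $\mathcal G_0$ with either $X\to V$ or $V\to X$ added, and the effects on $V$ differ. ∎

### A.2 Proof of Lemma 1

A *cell* holds a tape letter, possibly the head with its state, and possibly a record naming an instruction. Let $\Delta$ be the set of *blocks*, that is, ordered pairs of cells. Define a partial map $\sigma$ on blocks.

- If there is no head, exchange the record fields of the two cells.
- If there is one head and no record, and the current instruction moves the head to the other cell, execute it. Record the instruction, including the old state and scanned letter, in the vacated cell.
- Leave every other block with one head and no record unchanged.

Each case is injective, and the three images are disjoint. Extend $\sigma$ to a permutation of $\Delta$.

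Row 1 is one blank block containing the initial head. To form the next row, add a blank cell at each end, cut the result into blocks, and apply $\sigma$ to each.

A new record lies behind the head, and the next cut separates the two. From then on the record moves away by one cell per step, so it never shares an input block with the head. Thus only the three listed cases occur. Since the cuts alternate, the head executes an instruction at least every second step until it halts. Call a block accepting or rejecting if it has exactly one head, in the corresponding state.

Block $k$ of row $n+1$ is $\sigma$ applied to the right cell of block $k-1$ and the left cell of block $k$ of row $n$, with $\#$ read as a blank block. Conversely, $\sigma^{-1}$ recovers block $k$ of row $n$ from blocks $k$ and $k+1$ of row $n+1$. List odd rows from left to right and even rows from right to left. These two rules become $\phi_n$ and $\psi_{n+1}$, with $\phi_n(\#,\#)$ defined as the initial block. ∎

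### A.3 Proof of Lemma 2

No member of $D(r)$ is a successor of another. If $r$ is a bottom, the members are caps. Otherwise, members with the same time have the same height.

Also, no symbol has two successors in $D(r)$. Successors of a tuple share their first three entries, and membership in $D(r)$ then determines the fourth. Successors of a bottom have third entry $\#$, and $D(r)$ has at most one such member. These two facts prove the first assertion.

Represent row $n$ by the stack with symbols $(n,k,w^n_{k-1},w^n_k)$, $1\le k\le n+1$, above its bottom. The only move from $C_0$ pushes $(0,1,\#,\#)$, which represents row 0.

Suppose that one stack represents row $n$ and the other holds only its bottom. For $k=1,\dots,n+1$, push symbol $k$ of row $n+1$, and then pop symbol $n+2-k$ of row $n$. The identities for $\phi_n$ and $\psi_{n+1}$ show that these are moves. Finally, push the cap of row $n+1$, which the exposed bottom permits. The stacks have now exchanged roles.

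Continue until a halting symbol is pushed. Its release set is empty, so the only move left undoes that push. No configuration has more than two moves, and the two ends have one. Hence this path contains every reachable configuration. ∎

### A.4 Proof of Lemma 3

We use two consequences of Definition 2. A peak other than $\{t,o\}$ contains no bottom. If $b$ is a non-halting member of such a peak $\{b,c\}$, then $c\in D(b)$. Note also that members of valleys are not halting.

*Part 1.* Suppose that $a,r$ are both tuples. By (1), a bridge replaces exactly one of them by a successor. That successor lies in the release set of the other, so it is the unique push on its stack. The possible bridges have the forms $\{b,r\}$ and $\{a,c\}$ and are disjoint.

Now let $r$ be a bottom, and consider a bridge $\{b,c\}\ne\{t,o\}$. Then $c$ has height 1 and third entry $\#$.

If $a$ is a tuple of time $n$, it has height $n$, because it has a cap as a successor. If $c$ has time $n-1$, then (1) gives $b=a$, and the bridge is reached by pushing $c$. Otherwise $c$ has time $n+1$, and (1) makes $b$ a successor of $a$. If $a$ is also a bottom, we are in this last situation after naming the two sides suitably.

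In that situation $b$ is a cap. Indeed, if $c\in D(b)$, the third entry $\#$ of $c$ forces this. If $b\in D(c)$, it follows from $\psi(\#,\cdot)=\#$. So $b\in D(r)$ and $c\in D(b)$, and the bridge is reached by pushing $b$ and then $c$.

Lemma 2 gives uniqueness in each case. The bridge reached by two pushes is disjoint from $\{t,o\}$. It is also disjoint from the bridge reached by one push, since $b\ne a$ and the two symbols $c$ have different times.

*Part 2.* A valley other than $C_0$ is a configuration whose two moves are both pushes. On the run, these are exactly the configurations following a pop. A configuration entered by a push and left by a pop is a peak. The final configuration is a peak if it is rejecting, and is not if it is accepting. A configuration between two consecutive pushes has exactly one bottom on top, so it is not a peak. The assertion now follows from part 1 and Lemma 2. ∎

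### A.5 Proof of Theorem 2

#### The accepting case

Fix a two-way distribution and discard states of probability zero. Let $p_i,q_i$ be the laws of $S_i,U_i$. The $S_i$ are independent, so every vector $s$ has positive probability. The same holds for $u$.

Let $\kappa_i(s)$ be the joint law of $(S_i,U_i)$ given $S_j=s_j$ for the in-neighbours $j$ of $i$ in $\Gamma$. Define $\kappa'_i(u)$ likewise, using $U$ and $\Gamma'$. Since $\Gamma\cup\Gamma'$ has no loop or 2-cycle, none of these conditioning variables is a forward descendant of $S_i$ or a backward descendant of $U_i$. So both laws equal the law of $(S_i,U_i)$ given both conditioning sets. Hence

$$P(s,u)>0\ \Longrightarrow\ \kappa_i(s)=\kappa'_i(u). \tag{3}$$

In particular, every $\kappa_i(s)$ has margins $p_i$ and $q_i$. The two factorizations read

$$P(s,u)=\prod_i\kappa_i(s)(s_i,u_i)=\prod_i\kappa_i'(u)(s_i,u_i). \tag{4}$$

Equation (3) imposes a functional dependence on a conditional law. Li (2024) uses sufficient statistics for a similar purpose.

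Below, pairs are unordered and may have equal members. Neighbours refer to $\Gamma$ unless stated otherwise.

- Along an arc $j\to i$, a pair $\{\xi,\xi'\}$ of states of $S_j$ *produces* $\{\kappa_i(s),\kappa_i(s')\}$ whenever $s,s'$ agree outside $j$ and have the values $\xi,\xi'$ at $j$.
- A pair of laws $\{K,K'\}$ at $i$ *admits* a pair $\{\zeta,\zeta'\}$ of states of $S_i$ if $K(\zeta,v)>0$ and $K'(\zeta',v)>0$ for some $v$. We call $v$ a *witness*.
- A directed walk in $\Gamma$ is *live* if, starting from some pair of states at its first vertex, one can alternately produce and admit pairs along it and end with two different laws at its last vertex. Different steps may use different vectors $s$.

**Claim 1.** *In a sequence showing that a walk is live, every pair of laws has different members.*

Let $i\to k$ be an arc of the walk. Suppose that $\{K,K\}$ at $i$ admits $\{\zeta,\zeta'\}$ with witness $v$, and that this pair produces $\{\kappa_k(s),\kappa_k(s')\}$. There are no triangles, so $i$ and $k$ have no common in-neighbour. We may therefore alter $s,s'$ on the in-neighbours of $i$ so that $\kappa_i(s)=K$.

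By the first product in (4), there is a $u$ with $u_i=v$ and $P(s,u)>0$. Since $\kappa_i'(u)=K$, the second product gives $P(s',u)>0$. By (3), $\kappa_k(s)=\kappa_k(s')$. Equality thus propagates to the end of the walk, a contradiction.

Now let $\{a,r\}$ be a valley with $a$ on the left. A bridge $\{b,c\}$ determines the *bridge path* $r\to c\to b\to a$ in $\Gamma$, with repeated vertices merged.

**Claim 2.** *If a live walk contains a bridge path of $\{a,r\}$ with one or two arcs, then the valley has a second bridge. Substituting its path gives another live walk.*

Let $j$ be the vertex before $a$ on the given path; possibly $j=r$. Write $\{\xi,\xi'\}$ and $\{\zeta,\zeta'\}$ for the state pairs at $r$ and $j$, and $\{K,K'\}$ for the laws at $a$. Match the primes along the path. By Claim 1, $K\ne K'$.

Since there are no triangles, we can choose $(s,u)$ of positive probability that realizes all unprimed choices on this path. Thus $s_r=\xi$, $s_j=\zeta$ and $\kappa_a(s)=K$, and changing $s_j$ alone to $\zeta'$ turns $K$ into $K'$. If $j\ne r$, then $s$ also agrees with the vector used at $j$ on the in-neighbours of $j$, and $u_j$ is the witness there.

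Call the following vertices *disturbed*, in this order:

1. the vertex $r$;
2. the right out-neighbours of $r$;
3. the left in-neighbours of $a$ that have an in-neighbour of the first two kinds.

Let $s'=s$ at undisturbed vertices, and let $s'_r=\xi'$. At each further disturbed vertex $i$, choose $s_i'$ with

$$\kappa_i(s')(s_i',u_i)>0.$$

The law $\kappa_i(s')$ depends only on coordinates already chosen, because there are no triangles and no arcs from left to right. The choice is possible because its second margin is $q_i$. If $j\ne r$, then $r$ is the only disturbed in-neighbour of $j$, so we can and do take $s'_j=\zeta'$.

Using the first product in (4), choose $u'$ with $P(s',u')>0$, keeping $u_i'=u_i$ wherever that gives a positive factor. Then $u_i'=u_i$ at all disturbed vertices other than $r$. The same holds at each undisturbed vertex with $\kappa_i(s')=\kappa_i(s)$, in particular if it has no disturbed in-neighbour.

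We show that $u'_i=u_i$ for every right vertex $i\ne r$. It remains to treat out-neighbours $i$ of vertices of the second kind. If $r$ has height $k$, such an $i$ has height $k+2$. Its in-neighbours in $\Gamma'$ are right vertices of height $k+1$. Each of them is either of the second kind, or undisturbed with no disturbed in-neighbour. So $u,u'$ agree on them, and (3) gives $\kappa_i(s')=\kappa_i(s)$, as needed.

Each left in-neighbour of $a$ is either of the third kind or has no disturbed in-neighbour, so $u,u'$ agree there too. The arc $r\to a$ is missing from $\Gamma'$. Hence $u,u'$ agree on all in-neighbours of $a$ in $\Gamma'$, and (3) gives

$$\kappa_a(s')=\kappa_a(s)=K.$$

The disturbed in-neighbours of $a$ are exactly the vertices that precede $a$ on the bridge paths of this valley. If $j$ were the only one, we would have $\kappa_a(s')=K'\neq K$. So there is a second bridge path. Let $j'\ne j$ be its vertex before $a$.

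Bridges are disjoint, so the only disturbed in-neighbour of an interior vertex of this path is its predecessor. Therefore the pairs $\{\kappa_i(s),\kappa_i(s')\}$ and $\{s_i,s_i'\}$ are successively produced and admitted along it, starting from $\{\xi,\xi'\}$, with witnesses $u_i$. For the last arc, hold coordinate $j$ at $\zeta'$. Changing coordinate $j'$ from $s_{j'}$ to $s'_{j'}$ then changes the law at $a$ from $K'$ to $K$. The same pair $\{K,K'\}$ is produced, which proves Claim 2.

Each peak of the run defines a walk: from $o$ up the right stack, across to the top of the left stack, and down to $t$. Suppose that $\kappa_t(s)$ depends on $s_o$. Then the walk $o\to t$ of $C_0$ is live. Each later peak of the accepting run is one pop away from the next valley, so its bridge path over that valley has two arcs. By Claim 2 and Lemma 3, the walks of all the peaks are live in turn. Claim 2 then gives the last valley a second bridge, contradicting Lemma 3.

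So $\kappa_t$ does not depend on $s_o$. Now

$$P(u_Q\mid s_{I\setminus Q})=\sum_{s_Q}\prod_{i\in Q}\kappa_i(s)(s_i,u_i).$$

Within $Q$, the only remaining dependences follow $t\to g\to h\to o$. Summing over $s_o,s_h,s_g,s_t$ in that order gives $\prod_{i\in Q}q_i(u_i)$. This proves part 1.

#### The rejecting case

For a symbol $v$, let $E_v=E_{\bar v}$ have as a basis the stacks with top $v$ that occur in the run. Thus $E_o=E_t=\mathbb F_2$. Give $g,h$ and their twins the space $\mathbb F_2$. Assign a linear map to each track arc, the same for all four copies:

- a right arc $r\to c$ sends a stack $\rho$ to $\rho c$ if the latter occurs in the run, and to zero otherwise;
- a left arc $b\to a$ sends $\alpha b$ to $\alpha$ if $\alpha$ has top $a$, and to zero otherwise;
- an arc of the 4-cycle carries the identity.

Let $N$ be the resulting block matrix. Each path of two track arcs cancels with the path through the twin of its middle vertex. Hence $N^2=0$, and $A=\mathrm{Id}+N$ satisfies $A^2=\mathrm{Id}$.

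Let $H$ have an entry 1 from $\rho$ to $\alpha$, on the unbarred copies, for each peak $(\alpha,\rho)\ne C_0$ of the run, and zeros elsewhere. No track arc goes from left to right, so $HAH=0$. Therefore

$$L=A+H,\qquad L^{-1}=A+AHA.$$

The off-diagonal blocks of $L$ lie on arcs of $\Gamma$. Those of $L^{-1}$ lie on track arcs or go from right to left. It remains to show that its block at each valley vanishes.

The entry of this block from $\rho$ to $\alpha$ counts, modulo 2, the peaks of the run obtained from $(\alpha,\rho)$ by adding at most one symbol to each stack. Here $A$ counts $C_0$ and $AHA$ counts the others. If there is such a peak, Lemma 3(1) shows that it is reached by moves, so $(\alpha,\rho)$ is a valley of the run. By Lemma 3(2) the count is then two. The entry is zero in either case.

Finally, each $s_i$ with $i\in Q$ occurs exactly twice in $\sum_{i\in Q}(Ls)_i$, at $i$ and at the next vertex of the cycle. These occurrences cancel. ∎

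### A.6 Proof of Theorem 3

*Part 1.* A DAG satisfying $\mathcal B_{\mathcal T}$ is of one of two types.

- If it contains $W\to X$, every proper descendant of $X$ is also a descendant of $W$. Only $M$ qualifies, so the effect is $P(y,z)$.
- Otherwise $X$ is a source, and the effect is $P(y,z\mid x)$.

Let $P$ be Markov to $\mathcal G$ of the first type and $\mathcal G'$ of the second. We must show that $(Y,Z)\perp X$.

**Step 1: removing the outcomes.** The graph $\mathcal G$ gives $(Y,Z)\perp X\mid W$. If $W$ is not a descendant of $X$ in $\mathcal G'$, then $W\perp X$ and we are done. Assume that it is. Then neither $U_o$ nor $Z$ is a child of $W$ in $\mathcal G'$.

In $\mathcal G$, the vertex $W$ is a source, and $M$ is either a source or a childless descendant of $W$. Put $M^*=M$ in the first case, and let $M^*$ be constant in the second. Let

$$R=(M^*,U_Q,S_{I\setminus Q}).$$

The vertices $Y,Z$ are childless, so they are independent given all other variables. The conditional law of $Y$ is a function of $R$ by $\mathcal G$, and that of $Z$ is a function of $R$ by $\mathcal G'$. It suffices to prove $R\perp X$. Delete $Y,Z$ from both graphs.

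The table now implies that no $S_i$ or $U_i$ has both a parent and a child, in either graph. Let

$$J=\{i: S_i\to U_i \text{ in }\mathcal G\text{ and }U_i\to S_i\text{ in }\mathcal G'\}.$$

In $\mathcal G$, the vertices $S_J$ are sources and $U_J$ are childless. In $\mathcal G'$ their roles are exchanged.

**Step 2: deleting idle edges.** Let $i\notin J$, and suppose that $U_i$ has a parent in $\mathcal G$. None of its $\mathcal G$-parents is its descendant in $\mathcal G'$, because $i\notin J$ and $\Gamma\cup\Gamma'$ has no 2-cycle. Also, $U_i$ is childless in $\mathcal G$. The two local Markov properties give, almost surely,

$$P(U_i\mid pa(U_i,\mathcal G))=P(U_i\mid pa(U_i,\mathcal G)\cup pa(U_i,\mathcal G'))=P(U_i\mid pa(U_i,\mathcal G')).$$

The right side is a function of $S_{I\setminus J}$. By $\mathcal G$, the vector $(W,S_J)$ is independent of $S_{I\setminus J}$, so their joint support is a product. The left side therefore does not depend on $(W,S_J)$. We may delete from $\mathcal G$ all edges from $W$ and $S_J$ into $U_i$, and $P$ remains Markov.

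Similarly, let $i\notin J$ and suppose that $S_i$ has a parent in $\mathcal G'$. The same argument equates its conditional laws in the two graphs. Its $\mathcal G$-parents lie in $\{M\}\cup U_{I\setminus J}$. By $\mathcal G'$, the vector $U_J$ is independent of $(X,M,U_{I\setminus J})$. So we may delete from $\mathcal G'$ all edges from $U_J$ into $S_i$.

**Step 3: conditioning.** After these deletions,

$$C=(X,W,M,S_{I\setminus J},U_{I\setminus J})$$

is ancestral in both graphs. Given any value of $C$ of positive probability, the law of $(S,U)$ is two-way, with constant variables outside $J$. Theorem 2 gives

$$U_{Q\cap J}\perp S_{J\setminus Q}\mid C.$$

Moreover, $S_J\perp C$ by $\mathcal G$, and $U_J\perp C$ by $\mathcal G'$. Hence the pair $(U_{Q\cap J},S_{J\setminus Q})$ is independent of $C$.

The other components of $R$ lie in $(M^*,S_{I\setminus J},U_{I\setminus J})$, which is a function of $C$. After the deletions this vector contains no descendant of $W$ in $\mathcal G$, so it is independent of $(W,X)$. Thus $R\perp X$.

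*Part 2.* Take $L$ from Theorem 2. Let $S$ be uniform on $\bigoplus_iE_i$, and let $W$ be an independent fair bit. Obtain $X$ by flipping $W$ independently with probability $1/4$. With $e$ the nonzero vector of $E_o$, set

$$M=W,\qquad U=LS+We,\qquad Z=\sum_{i\in Q}U_i,\qquad Y=Z+W.$$

By Theorem 2, $Y$ is a function of $S_{I\setminus Q}$. So the distribution is Markov to the forward DAG extended by the edges from $W$ to $X,M,U_o,Z$ and from $S_{I\setminus Q}$ to $Y,Z$. This DAG satisfies $\mathcal B_{\mathcal T}$ and gives $\tau=0$.

Since $L$ is invertible, $U$ is uniform and independent of $(X,W,M)$. Furthermore, $S=L^{-1}(U+Me)$ and $Y=Z+M$. So the distribution is also Markov to the backward DAG extended by $X\to M\to W$, the edges from $M$ to $Y$ and to every $S_i$, and the edges from $U_Q$ to $Y,Z$. This DAG satisfies $\mathcal B_{\mathcal T}$ and gives $\tau=3/4-1/4=1/2$. ∎

### A.7 Proofs of Theorem 1 and Corollary 1

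For fixed finite state spaces, failure of identifiability is a finite disjunction of systems of polynomial equations and inequalities in the probabilities. Solvability of such systems over the reals is decidable (Tarski, 1951). Searching through all state spaces shows that the non-identifiable instances are recursively enumerable.

For hardness, let $\mathcal E$ be any Turing machine. The recursion theorem allows a machine to use its own description (Rogers, 1967). So we can compute a machine $\mathcal T$ that runs $\mathcal E$ and, in parallel, the above search for the effect of $X$ on $(Y,Z)$ under $\mathcal B_{\mathcal T}$. It accepts if the search succeeds first, and rejects if $\mathcal E$ halts first.

The search cannot succeed first, by Theorem 3(1). If $\mathcal E$ halts, then $\mathcal T$ rejects, and Theorem 3(2) shows that the effect is not identified. If $\mathcal E$ does not halt, the search never succeeds, so the effect is identified. The argument is unchanged if $X,Y,Z$ are binary throughout. This proves Theorem 1.

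A proof system as in Corollary 1(1) would enumerate the identifiable instances. A bound as in (2) would make the search finite. Either would give a decision procedure.

For (3), add a variable $Y^*$ that is a cause of nothing and may have only $Y,Z$ as parents. If $\mathcal T$ accepts and $P$ is Markov to DAGs of both types, then $(Y,Z)\perp X$ and hence $Y^*\perp X$. So the effect on $Y^*$ is identified. If $\mathcal T$ rejects, setting $Y^*=Y+Z$ gives average effects $0$ and $1/2$. No algorithm that always halts separates accepting from rejecting machines, since by the recursion theorem a machine could run it on itself and do the opposite. ∎

### A.8 Proof of Theorem 4

*Part 1.* It suffices to consider DAGs $\mathcal G,\mathcal G'$ of the two types in Section A.6. Markov equivalent DAGs have the same adjacencies, so $\mathcal G'$ contains $X\to W$. Then $W$ is adjacent to neither $U_o$ nor $Z$ in $\mathcal G'$, and hence in $\mathcal G$. Thus $Y,Z$ are not descendants of the source $W$ in $\mathcal G$, and $(Y,Z)\perp X$. The effects agree. Two DAGs to which one distribution is faithful are Markov equivalent, which gives the last assertion.

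*Part 2.* Fix $\Omega$. Consider all DAGs satisfying $\mathcal B_{\mathcal T}$, with all conditional probability tables satisfying (2), whether or not they are positive or faithful. This parameter set is compact, and both $P$ and $\tau$ are continuous on it. By Theorem 3(1), $\tau$ is a function of $P$. A continuous surjection between compact metric spaces is a quotient map, so this function is continuous, and hence uniformly continuous, on the compact set of distributions so obtained.

Evaluate it at a point of that set nearest to the empirical distribution. The distance of this point from the true $P$ is at most twice the empirical error. On a finite state space that error tends to zero in probability uniformly in $P$. The estimator is therefore uniformly consistent.

*Part 3.* Take the two models of Theorem 3(2), and add a state of probability zero to each constant variable. Both satisfy (2) strictly. For any DAG and any finite state spaces with at least two elements, the unfaithful tables form a Lebesgue null set (Meek, 1995b). So each of the two models is a limit of members of $\mathcal M(\mathcal B_{\mathcal T},\Omega)$.

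For fixed $m$, the laws of the sample along these two sequences have a common limit, while $\tau$ tends to $0$ and to $1/2$. Under the limiting law, one of the events $\{\hat\tau_m\ge1/4\}$ and $\{\hat\tau_m<1/4\}$ has probability at least $1/2$. Along the corresponding sequence, that event eventually implies an error greater than $1/5$. This gives the bound.

An algorithm for the final problem would separate accepting from rejecting machines, which is impossible. ∎
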